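\documentclass[a4paper,12pt]{scrartcl}
\usepackage[english]{babel}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[page]{appendix}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}
\setkomafont{disposition}{\rmfamily\bfseries}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\toP}{\stackrel{\mathbb{P}}{\to}}
\newcommand{\tod}{\stackrel{d}{\to}}
\newcommand{\bb}{b_{\gamma,\varepsilon,k}}

\begin{document}
\title{\Large Short Proofs of the Approximation and Concentration Theorems in
Extreme Quantile Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\paragraph{Abstract:}
Pere, Avelin, Garino, Ilmonen and Viitasaari showed that the Hill estimator and
the associated extreme quantile estimator keep their limit laws under small
approximation errors. They also proved Chernoff-type bounds for the ratio of an
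intermediate order statistic to the tail quantile function. We give short proofs
of both theorems under the original assumptions. All the concentration bounds
come from one application of the Markov inequality to a binomial count, which
covers both tails and removes the prefactors. The approximation theorem follows
because the Hill estimator and the logarithm of the quantile estimator are linear
in the logarithms of the order statistics.

\medskip
\noindent\textbf{Keywords:} Approximation error, Chernoff bound, Extreme
quantile, Hill estimator, Order statistics

\smallskip
\noindent\textbf{AMS subject classification:} 62G32, 62G30, 60G70

\section{Introduction}
\label{sec:intro}

Inference on a heavy tail often has to be based on approximate data. The norm of
a random curve, for example, is computed from finitely many of its values. One
then needs to know when the Hill estimator~\cite{hill} of the extreme value index
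and the Weissman estimator~\cite{weissman} of an extreme quantile behave as they
would on exact data.

Pere, Avelin, Garino, Ilmonen and Viitasaari~\cite{pere} address this question
with two main theorems. Let $U$ be the tail quantile function and let $k$ be the
number of upper order statistics used. Their Theorem~2 says that consistency is
preserved if the largest error is $o_\PP(U(n/k))$, and that asymptotic normality
is preserved if it is $o_\PP(U(n/k)/\sqrt{k})$. Their Theorem~3 bounds the
probabilities that $X_{n-k,n}/U(n/k)$ and its reciprocal deviate from one, with
an explicit exponential rate in $k$. We reprove both results and keep their
numbering.

The larger simplification concerns concentration. The proof in~\cite{pere} works
with the moment generating function of an exponential order statistic, which is a
ratio of Gamma functions. For each tail it locates the optimal parameter through
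Digamma asymptotics and evaluates the bound with Stirling's formula. We use
instead the number $S$ of observations above $yU(n/k)$. With $s=y^{1/\gamma}$, a
deviation in either direction forces $s^{S-k}\geq1$, and $\mathbb{E}s^{S-k}$ is
bounded in one line. No quantile transform, special function or optimization is
needed, and the bounds come out smaller.

For the extreme quantile estimator, the proof in~\cite{pere} expands the
difference of the approximate and the exact estimator into four terms. To control
them it uses a second-order estimate for $U$ and the $\sqrt{k}$-tightness of the
threshold. We take the logarithm of the ratio of the two estimators. The
distribution then drops out of the comparison, and the same deterministic
estimate handles the Hill estimator and the quantile estimator.

The tools are standard, and our contribution is the shorter route to these two
theorems. Applying the method of Chernoff~\cite{chernoff} to a count is a
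classical way to bound order statistics; see~\cite{wellner,shorack} for uniform
samples and \cite[Lemma~3.1]{barvinok} for continuous distributions. Close to our
setting, G\"osgens, van Parys and Zwart~\cite[Lemma~3]{gosgens} use it for the
lower tail of an intermediate exponential order statistic and obtain the same
rate function. Our comparison of the two Hill estimators is a condensed form of
the one in~\cite{pere}. Related perturbation results are given in~\cite{virta}
for latent variables, in~\cite{girard} for regression residuals, and
in~\cite{moment} for the moment estimator. The last of these also compares
quantile estimators by expanding their difference. Working with the Weissman
estimator on the logarithmic scale is customary in the theory for exact data.

Section~\ref{sec:general} fixes the notation and states the results, and
Section~\ref{sec:fda} illustrates them for discretized $L^p$-norms.
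Appendix~\ref{app:second} recalls the second-order condition, and
Appendix~\ref{app:proofs} contains the two proofs. As in~\cite{pere}, the
approximation theorem builds on the textbook limit theorems for exact data. So
that no work is hidden in that citation, Appendix~\ref{app:exact} proves those
as well.

\section{General framework}
\label{sec:general}

Consider an i.i.d.\ sample $X_1,\ldots,X_n$ from the law of a real random
variable $X$, with order statistics $X_{1,n}\leq\cdots\leq X_{n,n}$. Write
\begin{equation*}
  \bar F(x)=\PP(X>x),\qquad
  U(t)=\inf\{x\in\mathbb{R}:\bar F(x)\leq1/t\},\quad t>1.
\end{equation*}
The variable $X$ may have atoms and may take negative values.

\begin{definition}[Heavy tail]
For $\gamma>0$, we write $X\in RV_\gamma$ if $\bar F$ is everywhere positive and
\begin{equation}\label{eq:rv}
  \lim_{t\to\infty}\frac{\bar F(ty)}{\bar F(t)}=y^{-1/\gamma}
  \quad\text{for every } y>0.
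\end{equation}
\end{definition}

In this case $U(t)\to\infty$ and $U(tx)/U(t)\to x^\gamma$ for every $x>0$, see
\cite[Corollary~1.2.10]{dehaan}. We assume throughout that
\begin{equation}\label{eq:standing}
  X\in RV_\gamma,\qquad k=k_n\to\infty,\qquad k/n\to0.
\end{equation}
We put $u_n=U(n/k)$ and take $n$ so large that $1\leq k<n$ and $u_n>0$.

For $q\in(0,1)$, let $x_q=U(1/q)$ and $d_n=k/(nq)$. The Hill estimator of
$\gamma$ and the Weissman estimator of $x_q$ are
\begin{equation}\label{eq:estimators}
  \tilde\gamma_n=\frac1k\sum_{i=0}^{k-1}\ln\frac{X_{n-i,n}}{X_{n-k,n}},
  \qquad
  \tilde x_q=X_{n-k,n}\,d_n^{\tilde\gamma_n}.
\end{equation}
They may be given arbitrary values when $X_{n-k,n}\leq0$. Their limit laws are
stated under the following conditions, where $2RV_{\gamma,\rho}$ is the class in
Definition~\ref{def:2rv}.
\begin{itemize}
  \item[(H)] $X\in2RV_{\gamma,\rho}$ with auxiliary function $A$, and
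  $\sqrt{k}A(n/k)\to\lambda\in\mathbb{R}$.
  \item[(Q)] Condition (H) holds with $\rho<0$, and $q=q_n$ satisfies $nq=o(k)$
  and $\ln(nq)=o(\sqrt{k})$.
\end{itemize}
Under (Q) we have $\ln d_n\to\infty$ and $\ln d_n=\ln k-\ln(nq)=o(\sqrt{k})$, so
\begin{equation*}
  v_n:=\frac{\sqrt{k}}{\ln d_n}\to\infty.
\end{equation*}
Let $\mathcal{N}$ denote the normal law with mean $\lambda/(1-\rho)$ and variance
$\gamma^2$.

\begin{theorem}[\cite{dehaan}, Theorems 3.2.2, 3.2.5 and 4.3.8]
\label{thm:exact}
Under \eqref{eq:standing}, $\tilde\gamma_n\toP\gamma$. If \textup{(H)} also
holds, then $\sqrt{k}(\tilde\gamma_n-\gamma)\tod\mathcal{N}$. If \textup{(Q)}
also holds, then $v_n(\tilde x_q/x_q-1)\tod\mathcal{N}$.
\end{theorem}

Now let $\hat X_1,\ldots,\hat X_n$ be approximations of the observations. They
may depend on $n$, on the sample and on each other in any way. Let $\hat\gamma_n$
and $\hat x_q$ be the estimators \eqref{eq:estimators} computed from their order
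statistics $\hat X_{j,n}$, and set
\begin{equation*}
  E_{n,n}=\max_{1\leq i\leq n}|\hat X_i-X_i|,\qquad
  \Delta_n=\frac{E_{n,n}}{U(n/k)}.
\end{equation*}

\begin{theorem}[\cite{pere}, Theorem 2]
\label{thm:approx}
Under \eqref{eq:standing}, the following hold.
\begin{enumerate}
  \item If $\Delta_n\toP0$, then $\hat\gamma_n\toP\gamma$.
  \item If \textup{(H)} holds and $\sqrt{k}\Delta_n\toP0$, then
  $\sqrt{k}(\hat\gamma_n-\gamma)\tod\mathcal{N}$.
  \item If \textup{(Q)} holds and $\sqrt{k}\Delta_n\toP0$, then
  $\displaystyle\frac{\sqrt{k}}{\ln d_n}\Bigl(\frac{\hat x_q}{x_q}-1\Bigr)
  \tod\mathcal{N}$.
\end{enumerate}
\end{theorem}

The second main result concerns the ratio $R_n=X_{n-k,n}/U(n/k)$. We use the
convention $1/0=\infty$ and, following~\cite{pere}, the notation
\begin{equation*}
  \bb(y)=\exp\left(k\left(1-y^{-1/\gamma}-\frac{\ln y}{\gamma}
  +\varepsilon\right)\right),\quad y>0.
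\end{equation*}
Since $1-1/s-\ln s<0$ for positive $s\neq1$, this tends to zero exponentially
fast in $k$ when $y\neq1$ and $\varepsilon$ is small enough.

\begin{theorem}
\label{thm:conc}
Assume \eqref{eq:standing} and fix $\varepsilon>0$. For each fixed $y$ and all
sufficiently large $n$,
\begin{equation}\label{eq:onesided}
  \begin{aligned}
    \PP(R_n>y)&\leq\bb(y) &&\text{if } y>1,\\
    \PP(R_n\leq y)&\leq\bb(y) &&\text{if } 0<y<1.
  \end{aligned}
\end{equation}
Consequently, for each $x>0$ there is $N=N(\varepsilon,x)$ such that the
following hold for $n\geq N$.
\begin{enumerate}
  \item If $0<x<1$, then
  \begin{align*}
    \PP(|R_n-1|>x)&\leq\bb(1+x)+\bb(1-x),\\
    \PP(|R_n^{-1}-1|>x)&\leq\bb\Bigl(\frac1{1-x}\Bigr)
    +\bb\Bigl(\frac1{1+x}\Bigr).
  \end{align*}
  \item If $x\geq1$, then
  \begin{align*}
    \PP(|R_n-1|>x)&\leq\bb(1+x)+\PP(X_{n-k,n}<0),\\
    \PP(|R_n^{-1}-1|>x)&\leq\bb\Bigl(\frac1{1+x}\Bigr).
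  \end{align*}
\end{enumerate}
\end{theorem}

\begin{remark}
Theorem~\ref{thm:conc} implies \cite[Theorem~3]{pere}. To obtain the four bounds
stated there, multiply each term $\bb(y)$ above by $1+\varepsilon$, multiply
those with $y<1$ further by
\begin{equation*}
  y^{-1/(2\gamma)}\exp\Bigl(y^{-1/\gamma}\frac{k}{k+1}\Bigr)>1,
\end{equation*}
and add $\PP(X_{n-k,n}\leq0)$ to the two bounds for $R_n^{-1}$. None of these
changes decreases a bound. In both versions the law of $X$ and the sequence
$(k_n)$ are fixed, and $N$ may depend on them.
\end{remark}

\section{Regularly varying \texorpdfstring{$L^p$}{Lp}-norms}
\label{sec:fda}

We illustrate the results with the Riemann sums of \cite[Section~3.1]{pere}. Let
$Y_1,\ldots,Y_n$ be i.i.d.\ random functions in $L^p([0,1])$,
$1\leq p\leq\infty$, and let \eqref{eq:standing} hold for $X_i=\|Y_i\|_p$.
Suppose that
\begin{equation*}
  |Y_i(t)-Y_i(s)|\leq V_i\,\phi(|t-s|),\quad s,t\in[0,1],
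\end{equation*}
where $\phi\geq0$ is non-decreasing and the $V_i$ are copies of a variable
$V\geq0$. Let $\hat X_i$ be the $L^p$-norm of the step function
$t\mapsto Y_i(\lfloor mt\rfloor/m)$. The triangle inequality gives
$E_{n,n}\leq\phi(1/m)\max_iV_i$, and hence
\begin{equation*}
  \PP(\Delta_n>z)\leq n\,\PP\bigl(\phi(1/m)V>zu_n\bigr),\quad z>0.
\end{equation*}
This turns the error conditions of Theorem~\ref{thm:approx} into sufficient
conditions on the grid size $m=m_n$.

Moreover, \eqref{eq:compare} below shows that
$|\hat\gamma_n-\tilde\gamma_n|\leq8\Delta_n$ whenever $R_n>1/2$ and
$\Delta_n\leq1/4$. By \eqref{eq:onesided}, for fixed $\varepsilon>0$, large $n$
and all $0<x\leq2$,
\begin{equation*}
  \PP(|\hat\gamma_n-\tilde\gamma_n|>x)
  \leq\bb(1/2)+n\,\PP\bigl(8\phi(1/m)V>xu_n\bigr).
\end{equation*}
This is an analogue of Part~4 of \cite[Theorem~4]{pere}, with different constants
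and no assumption on the tail of $V$.

\begin{appendices}

\section{Second-order condition}
\label{app:second}

The following condition enters our proofs only through Theorem~\ref{thm:exact}.

\begin{definition}[Second-order regular variation]
\label{def:2rv}
Let $\gamma>0$ and $\rho\leq0$. We write $X\in2RV_{\gamma,\rho}$ if there is a
function $A$ of constant sign, tending to zero at infinity, such that
\begin{equation*}
  \lim_{t\to\infty}\frac{U(tx)/U(t)-x^\gamma}{A(t)}
  =x^\gamma\,\frac{x^\rho-1}{\rho}\quad\text{for every } x>0.
\end{equation*}
Here $(x^\rho-1)/\rho$ means $\ln x$ when $\rho=0$.
\end{definition}

\section{Proofs of Theorems \ref{thm:approx} and \ref{thm:conc}}
\label{app:proofs}

The first proof uses \eqref{eq:onesided} with $y=1/2$. The second does not depend
on the first and uses no cited result.

\begin{proof}[Proof of Theorem \ref{thm:approx}]
In all three parts $\Delta_n\toP0$, so by \eqref{eq:onesided} the event
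$B_n=\{R_n>1/2,\ \Delta_n\leq1/4\}$ has probability tending to one.

An order statistic is non-decreasing in each observation and commutes with a
common shift. Thus $X_i-E_{n,n}\leq\hat X_i\leq X_i+E_{n,n}$ gives
$|\hat X_{j,n}-X_{j,n}|\leq E_{n,n}$ for every $j$. On $B_n$, the ratios
$\hat X_{n-i,n}/X_{n-i,n}$, $0\leq i\leq k$, therefore lie within
$2\Delta_n\leq1/2$ of one. As $|\ln(1+z)|\leq2|z|$ for $|z|\leq1/2$, their
logarithms $r_i$ satisfy $|r_i|\leq4\Delta_n$. By \eqref{eq:estimators}, on $B_n$,
\begin{equation}\label{eq:compare}
  \begin{aligned}
    |\hat\gamma_n-\tilde\gamma_n|
    &=\Bigl|\frac1k\sum_{i=0}^{k-1}(r_i-r_k)\Bigr|\leq8\Delta_n,\\
    \Bigl|\ln\frac{\hat x_q}{\tilde x_q}\Bigr|
    &=\bigl|r_k+(\hat\gamma_n-\tilde\gamma_n)\ln d_n\bigr|
    \leq\bigl(4+8|\ln d_n|\bigr)\Delta_n.
  \end{aligned}
\end{equation}
The first line, Theorem~\ref{thm:exact} and Slutsky's lemma give Parts 1 and 2.

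In Part 3 the bound in the second line is $o_\PP(1/v_n)$. Since $v_n\to\infty$,
we get $\hat x_q/\tilde x_q=1+o_\PP(1/v_n)$. Multiplying by $\tilde x_q/x_q$,
which tends to one in probability by Theorem~\ref{thm:exact}, gives
\begin{equation*}
  \frac{\hat x_q}{x_q}=\frac{\tilde x_q}{x_q}+o_\PP(1/v_n).
\end{equation*}
Theorem~\ref{thm:exact} and Slutsky's lemma now give Part 3.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conc}]
The definition of $U$ and the right-continuity of $\bar F$ give
$\bar F(u_n)\leq k/n<\bar F(cu_n)$ for $0<c<1$. By \eqref{eq:rv}, the ratio of
the right side to the left side tends to $c^{-1/\gamma}$. Letting $c\uparrow1$
shows that $n\bar F(u_n)/k\to1$.

Put $s=y^{1/\gamma}$ and $S=\#\{i\leq n:X_i>yu_n\}$. Then $S$ is binomial with
success probability $p_n=\bar F(yu_n)$, and $np_n/k\to1/s$ by \eqref{eq:rv}.
Moreover, $R_n>y$ if and only if $S>k$, with or without ties. So on the first
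event in \eqref{eq:onesided} we have $s>1$ and $S>k$, and on the second we have
$s<1$ and $S\leq k$. In both cases $s^{S-k}\geq1$. By the Markov inequality,
\begin{align*}
  \PP\bigl(s^{S-k}\geq1\bigr)
  &\leq s^{-k}\bigl(1+p_n(s-1)\bigr)^n
  \leq\exp\bigl(np_n(s-1)-k\ln s\bigr)\\
  &=\exp\bigl(k(1-1/s-\ln s+o(1))\bigr).
\end{align*}
This is at most $\bb(y)$ once the $o(1)$ term is at most $\varepsilon$, which
proves \eqref{eq:onesided}.

The four two-sided bounds follow from the union bound and the inclusions
\begin{align*}
  \{|R_n-1|>x\}&\subset\{R_n>1+x\}\cup
  \begin{cases}
    \{R_n\leq1-x\}, & 0<x<1,\\
    \{R_n<0\}, & x\geq1,
  \end{cases}\\
  \{|R_n^{-1}-1|>x\}&\subset\{R_n\leq1/(1+x)\}\cup
  \begin{cases}
    \{R_n>1/(1-x)\}, & 0<x<1,\\
    \varnothing, & x\geq1.
  \end{cases}
\end{align*}
In the second inclusion, the case $R_n\leq0$ is contained in the first set on the
right.
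\end{proof}

\section{Details related to Theorem \ref{thm:exact}}
\label{app:exact}

This appendix condenses the standard argument of \cite[Sections~3.2
and~4.3]{dehaan}. It is not new, and a reader who accepts
Theorem~\ref{thm:exact} as cited in~\cite{pere} can skip it. For large $n$ and
$w\geq-1$, set
\begin{equation*}
  g_n(w)=\ln\frac{U(e^wn/k)}{U(n/k)}-\gamma w.
\end{equation*}
We need two inequalities for regularly varying functions. Potter's inequality
\cite[Proposition~B.1.9]{dehaan} says that under \eqref{eq:standing}, for each
$\eta>0$ and all large $n$,
\begin{equation}\label{eq:potter}
  |g_n(w)|\leq\eta(1+|w|),\quad w\geq-1.
\end{equation}
Under (H), taking logarithms in Definition~\ref{def:2rv} shows that
$f(t)=\ln U(t)-\gamma\ln t$ satisfies $(f(tx)-f(t))/A(t)\to(x^\rho-1)/\rho$.
Drees's inequality \cite[Theorem~B.2.18]{dehaan} for $f$ then provides a sequence
$a_n\sim A(n/k)$ such that, for each $\eta>0$ and all large $n$,
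\begin{equation}\label{eq:drees}
  \Bigl|\frac{g_n(w)}{a_n}-\psi(w)\Bigr|\leq\eta e^{\rho w+\eta|w|},
  \quad w\geq-1,
  \qquad\text{where }\psi(w)=\int_0^we^{\rho z}\,\mathrm{d}z.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
We may assume that $X_i=U(e^{Z_i})$ with i.i.d.\ standard exponential $Z_i$.
R\'enyi's representation~\cite{renyi} states that, jointly in $0\leq i<n$,
\begin{equation*}
  Z_{n-i,n}\stackrel{d}{=}\sum_{j=i+1}^n\frac{\xi_j}{j}
\end{equation*}
with i.i.d.\ standard exponential $\xi_j$. Hence $\tau=Z_{n-k,n}-\ln(n/k)$ has
mean $O(1/k)$ and variance at most $1/k$, so that $\tau=O_\PP(k^{-1/2})$. Also,
the excesses $W_i=Z_{n-i,n}-Z_{n-k,n}$, $0\leq i<k$, are distributed as a sorted
sample of $k$ standard exponential variables. Averages over them thus obey the
weak law of large numbers and the central limit theorem. Let $\bar W$ be their
mean. On the event $\{\tau\geq-1\}$, whose probability tends to one,
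\begin{equation*}
  \tilde\gamma_n=\gamma\bar W+D_n,\qquad
  D_n=\frac1k\sum_{i=0}^{k-1}\bigl(g_n(\tau+W_i)-g_n(\tau)\bigr).
\end{equation*}
By \eqref{eq:potter}, $|D_n|\leq\eta(2+2|\tau|+\bar W)=\eta(3+o_\PP(1))$. As
$\eta$ is arbitrary, $\tilde\gamma_n\toP\gamma$.

Assume (H). Since $\psi(\tau+w)-\psi(\tau)=e^{\rho\tau}\psi(w)$, inequality
\eqref{eq:drees} with any $0<\eta\leq1/2$ gives
\begin{equation*}
  \Bigl|\frac{D_n}{a_n}-\frac{e^{\rho\tau}}{k}\sum_{i=0}^{k-1}\psi(W_i)\Bigr|
  \leq\eta e^{\rho\tau+|\tau|/2}\Bigl(1+\frac1k\sum_{i=0}^{k-1}e^{W_i/2}\Bigr)
  =\eta(3+o_\PP(1)).
\end{equation*}
Thus $D_n/a_n\toP\int_0^\infty\psi(w)e^{-w}\,\mathrm{d}w=1/(1-\rho)$, and so
$\sqrt{k}D_n\toP\lambda/(1-\rho)$. The central limit theorem for $\bar W$ yields
$\sqrt{k}(\tilde\gamma_n-\gamma)\tod\mathcal{N}$.

Assume (Q). Taking $0<\eta<-\rho$ in \eqref{eq:drees} gives
$\sup_{w\geq-1}|g_n(w)|=O(|a_n|)=O(k^{-1/2})$. Therefore
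\begin{equation*}
  \ln\frac{\tilde x_q}{x_q}-(\tilde\gamma_n-\gamma)\ln d_n
  =\gamma\tau+g_n(\tau)-g_n(\ln d_n)=O_\PP(k^{-1/2}).
\end{equation*}
Since $\ln d_n\to\infty$, it follows that
$v_n\ln(\tilde x_q/x_q)\tod\mathcal{N}$. As $v_n\to\infty$, the delta method
gives $v_n(\tilde x_q/x_q-1)\tod\mathcal{N}$.
\end{proof}

\end{appendices}
\end{document}
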